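# SPECTRUM THINNING: NEAR-OPTIMAL LOW-RANK PRECONDITIONING FOR NONSYMMETRIC SYSTEMS WITH MULTIPLE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many systems share a matrix $A$ of order $n$, a few vectors can be computed once and used in every solution. We ask how much a complex modification of $A$ of rank $k$ and norm at most $1/\delta$ can accelerate a Richardson iteration that must converge under all perturbations of norm $\delta$. Here $\|A\|\le1$ and $\delta\le1/(10n)$. We determine the optimal rate for every matrix, up to a factor $O(\log(1/\delta))$ in the rank, a constant power of $\delta$, and a factor two and an additive $\delta$ in the rate. Deflation removes $k$ eigenvalues. We show that a well-conditioned modification of rank less than $2k$ can remove all but $n/k$ of the eigenvalues of a matrix with well-conditioned eigenvectors, and that this thinning is nearly optimal. Arbitrary matrices are treated by a preliminary random modification of low rank. For Hermitian matrices, deflation of $O(k\log^4(1/\delta))$ eigenvalues is nearly optimal; for unitary matrices, deflation can be quadratically slower than the optimum. The construction uses eigenvectors of a matrix of order $n$ and is not proposed as an inexpensive algorithm.

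**Key words.** nonsymmetric systems, multiple right-hand sides, deflation, pole placement, Richardson iteration, pseudospectra, Green function

**AMS subject classifications.** 65F10, 65F08, 31A15, 93B55

## 1. Introduction.

Let $A$ be a nonsingular, possibly highly nonnormal matrix of order $n$, and suppose that

$$AX=B\tag{1}$$

must be solved for many columns of $B$, which may arrive one at a time. Simoncini and Gallopoulos [16] sought an iterative counterpart of a factorization: information that is gathered once, occupies few vectors, and makes later solutions cheaper. Their method shares a subspace, used for projection, and a polynomial, used for Richardson iteration. They observed that an expensive preconditioner can be amortized over the right-hand sides, and they left preconditioning and indefinite problems for later study. Many subsequent methods store approximations to $k$ eigenvectors and remove the corresponding eigenvalues [17]. This leaves a basic question. What is the best that $k$ stored vectors can do for a given matrix?

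We let the stored vectors define a modification $A+E$ of rank $k$, and we allow any amount of work to find it. Some robustness must be required. In exact arithmetic, rank $k$ is enough to make GMRES terminate in about $n/k$ steps on every diagonalizable matrix, even where a tiny perturbation destroys the usefulness of the polynomial. We therefore study the best rate $\gamma_k(A,\delta)$ of a Richardson iteration that converges under all perturbations of norm $\delta$, with $\|E\|\le1/\delta$. This is the pseudospectral criterion on which the error estimates of [16] rest.

Our first result is that rank less than $2K$ suffices to discard all but $\lfloor n/K\rfloor$ eigenvalues of a diagonalizable matrix. The condition number of the eigenvectors grows by at most $(n/K)^2$ (Theorem 3.2). We call this operation *thinning*.

The main result is that thinning is nearly optimal. Assume that $\|A\|\le1$, $\delta\le1/(10n)$, and $k<K\le n$. Let $\gamma_*$ be the rate of polynomial iteration on small disks about the thinned spectrum. Theorems 3.4 and 4.1 show that, for absolute constants $C_0$ and $C$,

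$$\Bigl(1-\frac{C_0k\log(1/\delta)}{K}\Bigr)\gamma_k(A,\delta)-\delta\ \le\ \gamma_*\ \le\ \gamma_{3K}(A,\delta^{C}).\tag{2}$$

If $A$ has an eigenvector matrix of condition number at most $1/\delta$, the spectrum to be thinned is that of $A$. For arbitrary $A$, we first add a random matrix of rank $k+1$, and we add to the disks the points $z$ at which $z-A$ has more than $k$ very small singular values. Then (2) holds with probability at least $1/2$. Thus an optimization over all low-rank matrices reduces to a scalar problem in the plane.

The same quantity limits Richardson iterations that make a different correction from a fixed $k$-dimensional space at each step, provided that their intermediate quantities and partial products stay bounded (Theorem 4.4). For Hermitian matrices we deduce that no modification of rank $k$ is much better than deflation of $O(k\log^4(1/\delta))$ eigenvalues (Theorem 4.5). For nonsymmetric matrices this conclusion fails.

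These limits concern linear iterations whose parameters do not depend on the right-hand side. They are not lower bounds for GMRES in exact arithmetic. The modifications we construct may be complex even when $A$ is real.

Section 2 recalls earlier methods and defines the rate. Section 3 presents thinning and its convergence, and §4 proves its near-optimality. Examples and conclusions follow in §§5 and 6. Two proofs are deferred to the Appendix.

## 2. Some existing methods.

**2.1. Seed and hybrid methods.** The method of [16] projects all residuals using the Krylov subspace of one seed system. It then applies the seed's GMRES polynomial, as in the hybrid method of [14]. Embree et al. [8] analyze the reuse of this polynomial for diagonalizable matrices and combine it with deflation. Dereziński, Epperly, and Meyer [6] prove worst-case lower bounds on the number of products for one system, without stored information about $A$.

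**2.2. Deflation and pole placement.** If $E$ has rank $k$, then $I+A^{-1}E$ is a right preconditioner that can be stored in $2k$ vectors, and

$$A(I+A^{-1}E)=A+E.$$

Conversely, every preconditioner of the form identity plus rank $k$ produces a modification of rank at most $k$. Eigenvalue translation [12] and spectral two-level preconditioners [4] belong to this class. We use the word *deflation* for modifications that move $k$ eigenvalues and leave the others in place.

The closest predecessor of our construction is the pole placement preconditioner of Calvetti and Reichel [3], in which a rank-one modification relocates several eigenvalues. Placing many eigenvalues is usually very ill conditioned; Mehrmann and Xu [13] explain this by means of Cauchy matrices. The effect of a given low-rank term on GMRES is studied in [5] and [11]. These works do not determine the best rate attainable with a given rank, and we know of no earlier determination even for normal matrices.

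**2.3. The rate of convergence.** We use the 2-norm, order singular values as $\sigma_1\ge\dots\ge\sigma_n$, and write $\kappa(V)=\|V\|\|V^{-1}\|$. The closed disk with center $z$ and radius $r$ is $\mathbb D(z,r)$, and $S^r$ is the closed $r$-neighborhood of a set $S$. A *residual polynomial* satisfies $p(0)=1$.

Let $\Omega$ be compact and of positive capacity. Let $g_\Omega$ be the Green function of the unbounded component of its complement, with pole at infinity, extended by zero. Put $\gamma(\Omega)=g_\Omega(0)$. We use the following form of the maximum principle [15]:

$$v\text{ subharmonic on }\mathbb C,\quad v\le0\text{ on }\Omega,\quad v\le\log|z|+O(1)\text{ at }\infty\quad\Longrightarrow\quad v\le g_\Omega.\tag{3}$$

In particular, a residual polynomial of degree at most $d$ has $\max_\Omega|p|\ge e^{-d\gamma(\Omega)}$. The exponent is asymptotically attained [7]. Enlarging $\Omega$ cannot increase $\gamma(\Omega)$.

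The pseudospectrum $\Lambda_\delta(M)=\{z:\sigma_n(z-M)\le\delta\}$ is the union of the spectra of $M+\Delta$ over $\|\Delta\|\le\delta$ [18]. Hence $\gamma(\Lambda_\delta(M))$ is exactly the best rate per product that a fixed Richardson cycle can guarantee for all these matrices. Define

$$\gamma_k(A,\delta)=\sup\{\gamma(\Lambda_\delta(A+E)):\ \operatorname{rank}E\le k,\ \|E\|\le1/\delta\}.$$

This is nonincreasing in $\delta$. We also need the sets

$$\Sigma_k(t)=\{z:\sigma_{n-k}(z-A)\le t\},$$

which satisfy $\Sigma_k(t)^r\subset\Sigma_k(t+r)$.

Unless stated otherwise, we assume

$$\|A\|\le1,\qquad 0<\delta\le\frac1{10n},\qquad 1\le k<K\le n,$$

and we set

$$L=\log(1/\delta),\qquad\vartheta=\delta^6,\qquad\eta=\delta^{30}.$$

No attempt is made to optimize the exponents. The letter $C$ denotes absolute constants that may change between statements. Constants implied by $O(\cdot)$ are also absolute. Eigenvalues are listed with algebraic multiplicity.

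## 3. Thinning the spectrum.

**3.1. Description of the method.** We split the eigenvalues into classes that a rank-one modification can turn into one another. The exchange argument below is modeled on Fekete points and on the maximal-volume principle [10].

**LEMMA 3.1.** *Any list of $Km$ complex numbers can be split into $K$ classes of size $m$ with the following property. For any two classes $x=(x_i)$ and $y=(y_j)$ there is a matrix $Q$ such that*

$$Q^TQ=I,\qquad|Q_{ij}|\le1,\qquad\operatorname{rank}\bigl(\operatorname{diag}(x)Q-Q\operatorname{diag}(y)\bigr)\le1.\tag{4}$$

*If the numbers are distinct and lie in $\mathbb D(0,R)$, the splitting can be chosen so that, in addition,*

$$\Bigl|\prod_j\frac{z-y_j}{z-x_j}\Bigr|\le1+\sum_i\frac{2Rm}{|z-x_i|}.\tag{5}$$

*Proof.* Suppose first that the numbers are distinct. Choose a splitting that maximizes the product of $|\lambda-\mu|$ over all pairs lying in a common class. For two different classes let $\chi(z)=\prod_i(z-x_i)$ and $\psi(z)=\prod_j(z-y_j)$. Choose square roots and define $Q$ by

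$$a_i^2=\frac{\psi(x_i)}{\chi'(x_i)},\qquad b_j^2=-\frac{\chi(y_j)}{\psi'(y_j)},\qquad Q_{ij}=\frac{a_ib_j}{x_i-y_j}.$$

Then $\operatorname{diag}(x)Q-Q\operatorname{diag}(y)=ab^T$. Evaluating the expansion

$$\frac{\psi(z)}{\chi(z)}=1+\sum_i\frac{a_i^2}{z-x_i}$$

and its derivative at $y_j$ gives

$$\sum_i\frac{a_i^2}{x_i-y_j}=1,\qquad\sum_i\frac{a_i^2}{(x_i-y_j)^2}=\frac1{b_j^2}.$$

The second identity says that $Q^TQ$ has unit diagonal. Subtracting two instances of the first shows that its other entries vanish.

Exchanging $x_i$ and $y_j$ multiplies the maximized product by

$$\frac{|\chi(y_j)|}{|x_i-y_j|\,|\chi'(x_i)|}\cdot\frac{|\psi(x_i)|}{|x_i-y_j|\,|\psi'(y_j)|}=|Q_{ij}|^2.$$

Hence $|Q_{ij}|\le1$.

The first identity also reads $Q^Ta=b$. Thus $a=Qb$ and $a_i^2=\sum_jQ_{ij}^2(x_i-y_j)$. This gives $|a_i|^2\le2Rm$ and proves (5).

If there are repetitions, approximate the list by lists of distinct numbers. Along a subsequence the splitting is constant and the matrices $Q$ converge. The properties (4) pass to the limit. □

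We call these classes *Fekete classes*. For a list of arbitrary length $N$, we set aside fewer than $K$ entries and use $m=\lfloor N/K\rfloor$.

**THEOREM 3.2.** *Let $A$ be diagonalizable with eigenvector matrix $V$. Let $S_1,\dots,S_K$ be Fekete classes of its eigenvalues, of size $m=\lfloor n/K\rfloor$. For every $c$ there is a matrix $E$ with*

$$\operatorname{rank}E\le2K-2,\qquad\|E\|\le2m^2\kappa(V)\|A\|,$$

*such that $A+E$ has spectrum $S_c$ and has an eigenvector matrix of condition number at most $m^2\kappa(V)$. The normalization $\|A\|\le1$ is not needed.*

*Proof.* Work in the basis $V$. For each class $x\ne S_c$, apply (4) with $y=S_c$ and replace the block $\operatorname{diag}(x)$ by $Q\operatorname{diag}(y)Q^{-1}$. This change has rank at most one. Since $\|Q\|=\|Q^{-1}\|\le m$, its norm is at most $(m^2+1)\|A\|$. Replace each eigenvalue that was set aside by a member of $S_c$.

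The total rank is at most $2(K-1)$. The new matrix is diagonalized by a block diagonal matrix with blocks $Q$ and $I$, whose condition number is at most $m^2$. □

For a highly nonnormal matrix the eigenvalues are not the right points to thin. We therefore distinguish two cases.

* **Case (a).** $A$ is diagonalizable with $\kappa(V)\le1/\delta$. Put $F=0$, and let $\mathcal L$ be the list of all eigenvalues of $A$.
* **Case (b).** $A$ is arbitrary. Put $F=UZ^*$, where $U,Z\in\mathbb C^{n\times(k+1)}$ have independent complex Gaussian entries of mean zero and variance $(4n)^{-2}$. Let $\mathcal L$ be the list of eigenvalues of $A+F$ outside $\Sigma_k(\eta)$.

Table 1 gives the construction and defines $\gamma_*$.

**TABLE 1.** *Algorithm* THIN.

| Step | Operation |
|---|---|
| 1 | Form $M=A+F$ and the list $\mathcal L$. |
| 2 | Split $\mathcal L$ into Fekete classes $S_1,\dots,S_K$. |
| 3 | Put $\Theta_c=S_c^\eta$ in case (a), and $\Theta_c=\Sigma_k(2\eta)\cup S_c^\eta$ in case (b). |
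| 4 | Choose $c$ attaining $\gamma_*=\max_c\gamma(\Theta_c)$. |
| 5 | Move $\mathcal L$ onto $S_c$ as in Theorem 3.2, and call the result $A+E$. |
| 6 | For each $b$, solve $(A+E)y=b$ by Richardson iteration and put $x=(I+A^{-1}E)y$. |

If $\mathcal L$ has fewer than $K$ entries, the classes are empty. Some eigenvalue of $M$ then lies in $\Sigma_k(\eta)$, and step 5 moves all of $\mathcal L$ to that point. In particular, each $\Theta_c$ contains a disk.

**3.2. Error estimates for THIN.** Put

$$\mathcal O=\{z:|z|<3,\ \sigma_{n-k}(z-A)>\eta\},\qquad R(z)=(z-M)^{-1}.$$

The next lemma is a low-rank, localized version of the Gaussian regularization of Banks et al. [1]. It is proved in the Appendix.

**LEMMA 3.3.** *In case (b), the following hold together with probability at least $1/2$. We have $\|U\|,\|Z\|\le1$ and*

$$\int_{\mathcal O}\|R(z)\|\,dx\,dy\le\eta^{-3}.\tag{6}$$

*Moreover, every eigenvalue of $M$ in $\mathcal O$ is semisimple, with spectral projector of norm at most $\eta^{-3}$.*

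In case (a), (6) holds because $\|R(z)\|\le\delta^{-1}\sum_\lambda|z-\lambda|^{-1}$. We call the construction *successful* in case (a), and in case (b) when the conclusions of the lemma hold.

**THEOREM 3.4.** *If the construction is successful, then*

$$\operatorname{rank}E\le3K,\qquad\|E\|\le\delta^{-C},\qquad\Lambda_{\delta^C}(A+E)\subset\Theta_c.$$

*Consequently $\gamma_{3K}(A,\delta^C)\ge\gamma_*$.*

*Proof.* In case (a), Theorem 3.2 gives the bounds on $E$. It also gives $\|(z-A-E)^{-1}\|\le m^2/(\delta\eta)$ outside $\Theta_c$.

In case (b), let $P$ be the sum of the spectral projectors $P_\lambda$ of $M$ belonging to $\mathcal L$. Let $V_\lambda$ be an orthonormal basis of the range of $P_\lambda$. Collect the $V_\lambda$ side by side in a matrix $V_r$, and stack the matrices $V_\lambda^*P_\lambda$ in $V_l$. Then

$$V_lV_r=I,\qquad V_rV_l=P,\qquad MP=V_r\operatorname{diag}(\mathcal L)V_l.$$

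By Lemma 3.3, the norms of $V_r$, $V_l$, and $I-P$ are $\delta^{-O(1)}$.

Let $E_0$ be the modification of $\operatorname{diag}(\mathcal L)$ made in step 5. Then $E=F+V_rE_0V_l$ has rank at most $k+1+2K-2\le3K$ and norm $\delta^{-O(1)}$. Furthermore,

$$(z-A-E)^{-1}=R(z)(I-P)+V_r\bigl(z-\operatorname{diag}(\mathcal L)-E_0\bigr)^{-1}V_l.$$

Let $z\notin\Theta_c$. Its distance from the spectrum of $\operatorname{diag}(\mathcal L)+E_0$ exceeds $\eta$, so the second term has norm $\delta^{-O(1)}$.

The first term extends holomorphically to $\mathcal O$. If $|z|\le5/2$, then $\mathbb D(z,\eta)\subset\mathcal O$. The mean value property and (6) bound the term by $\eta^{-5}\|I-P\|$. If $|z|>5/2$, it is at most $2\|I-P\|$, because $\|M\|\le2$. Thus the resolvent has norm $\delta^{-O(1)}$ outside $\Theta_c$. □

The rate is realized after a number of steps comparable to $L/\gamma_*$, provided that $\gamma_*\ge\delta$. This follows from the next result, also proved in the Appendix.

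**COROLLARY 3.5.** *If the construction is successful, then for every $d\ge1$ there is a residual polynomial $p$ of degree at most $d$ such that*

$$\|p(A+E+\Delta)\|\le\delta^{-C}d^2e^{-d\gamma_*}\qquad\text{whenever }\|\Delta\|\le\delta^C.$$

The residual in step 6 is $p(A+E)b$. The preconditioner occupies at most $6K$ vectors, and each step costs one product with $A$ and $O(nK)$ further operations. No product with $A^*$ is needed once the preconditioner has been built.

## 4. Complexity considerations.

**4.1. Near-optimality of thinning.** We now prove the left inequality in (2).

**THEOREM 4.1.** *There is an absolute constant $C_0\ge1$ such that every successful construction satisfies*

$$\gamma_*\ge\Bigl(1-\frac{C_0kL}{K}\Bigr)\gamma_k(A,\delta)-\delta.$$

The proof uses only one property of a competing method. Call a nonempty compact set $\Omega\subset\mathbb D(0,1/\vartheta)$ *attainable* if it is a union of closed disks of radius $\vartheta$ and the following holds. There are a matrix $W\in\mathbb C^{n\times k}$ with $\|W\|\le1$ and matrix functions $\Phi,\Psi$, holomorphic on the unbounded component $D$ of $\mathbb C\setminus\Omega$, such that

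$$(z-A)\Phi(z)+W\Psi(z)=I,\qquad(1+|z|)\bigl(\|\Phi(z)\|+\|\Psi(z)\|\bigr)\le1/\vartheta.\tag{7}$$

**LEMMA 4.2.** *If $\operatorname{rank}E\le k$ and $\|E\|\le1/\delta$, then $\Lambda_\delta(A+E)$ contains an attainable set.*

*Proof.* Take the closed $\delta/2$-neighborhood of $\Lambda_{\delta/2}(A+E)$. Write $E=WN$, where $W$ has $k$ orthonormal columns. Put $\Phi=(z-A-E)^{-1}$ and $\Psi=-N\Phi$.

On $D$ we have $\|\Phi\|\le2/\delta$ and $\|z\Phi\|\le1+\|A+E\|\|\Phi\|$. The expression to be bounded in (7) is therefore at most $7\delta^{-3}\le1/\vartheta$. □

**PROPOSITION 4.3.** *Let $M=A+UZ^*$ satisfy (6), where $U$ and $Z$ have $k+1$ columns and norms at most one. Let $S_1,\dots,S_K$ be any disjoint sublists of its eigenvalues. Let $\Theta_c\subset\Sigma_k(2\eta)\cup S_c^\eta$ be compact sets of positive capacity. Then every attainable $\Omega$ satisfies*

$$\max_c\gamma(\Theta_c)\ge\Bigl(1-\frac{C_0kL}K\Bigr)\gamma(\Omega)-\vartheta.$$

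*Proof.* We may assume that $0\in D$. Write $u=g_\Omega$, and let $G(z,\zeta)$ be the Green function of $D\cup\{\infty\}$. Every boundary point of $D$ lies in a disk contained in $\Omega$, so these functions vanish continuously on $\partial D$.

*Step 1: preliminary bounds.* Comparison with a single disk of radius $\vartheta$ gives

$$u(z)\le\operatorname{dist}(z,\Omega)/\vartheta,\qquad u(z)\le18L\quad\text{for }|z|\le2.$$

Harnack's estimate $|\nabla u|\le2u/\operatorname{dist}(z,\Omega)$ then shows that $u$ is Lipschitz on $\mathbb C$ with constant $2/\vartheta$.

For $z\in D$, the span of the last $k+1$ left singular vectors of $z-A$ contains a unit vector $y$ with $y^*W=0$. Multiplying (7) by $y^*$ gives $\sigma_{n-k}(z-A)\ge\vartheta$. Hence $D$ misses $\Sigma_k(2\eta)$, and $D\cap\{|z|<3\}\subset\mathcal O$.

*Step 2: the eigenvalues in $D$ have small potential.* This step resembles the sensitivity integrals of feedback theory [9]. Put $W_1=[W,U]$, and let $\Psi_1$ be $\Psi$ stacked on $Z^*\Phi$. Then

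$$(z-M)\Phi+W_1\Psi_1=I.$$

Fix $z_0\in D$ with $|z_0|<3$ that is not an eigenvalue of $M$. Multiply this identity on the right by $(z_0-z)R(z_0)$ and add $(z-M)R(z_0)$ to both sides. The result is

$$I-(z_0-z)W_1\Psi_1(z)R(z_0)=(z-M)\bigl[I+(z_0-z)\Phi(z)\bigr]R(z_0).$$

The determinant of the left side equals

$$f(z)=\det\bigl(I_{2k+1}-(z_0-z)\Psi_1(z)R(z_0)W_1\bigr).$$

Thus $f$ vanishes at the eigenvalues of $M$ in $D$, with at least their multiplicities. Also $f(z_0)=1$, and by (7),

$$|f|\le\bigl(1+5\|R(z_0)\|/\vartheta\bigr)^{2k+1}\quad\text{on }D.$$

The function $\log|f|+\sum_{\lambda\in D}G(\cdot,\lambda)$ is subharmonic in $D$ and bounded above near infinity. The maximum principle gives

$$\sum_{\lambda\in D}G(z_0,\lambda)\le(2k+1)\log\bigl(1+5\|R(z_0)\|/\vartheta\bigr).\tag{8}$$

*Step 3: averaging over disks.* Let $\mathcal A$ be the list of eigenvalues with $u(\lambda)>\vartheta/2$. They are at distance more than $\vartheta^2/2$ from $\Omega$. Since $\eta=\vartheta^5$,

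$$\tfrac12u(\lambda)\le u\le\tfrac32u(\lambda)\quad\text{on }\mathbb D(\lambda,\eta),\qquad\lambda\in\mathcal A.\tag{9}$$

For such $\lambda$, let $G_\lambda(z)$ be the area mean of $G(z,\zeta)$ over $\zeta\in\mathbb D(\lambda,\eta)$. It is superharmonic in $D$, harmonic off this disk, bounded at infinity, and zero on $\partial D$. Comparison with the Green function of the disk of radius $\vartheta^2/2$ about $\lambda$ gives

$$G_\lambda\ge\log\frac{\vartheta^2}{8\eta}\ge L\quad\text{on }\mathbb D(\lambda,\eta).\tag{10}$$

Let $z\in\mathcal A^\eta$. Then $\mathbb D(z,\eta)\subset D\cap\mathcal O$. The function $G(z,\zeta)+\log|z-\zeta|$ is harmonic in each variable. Therefore $G_\lambda(z)$ is also the mean of $G(z_0,\lambda)$ over $z_0\in\mathbb D(z,\eta)$. Averaging (8), and using (6) and the concavity of the logarithm, we obtain

$$\sum_{\lambda\in\mathcal A}G_\lambda(z)\le\beta\quad\text{on }\mathcal A^\eta,\qquad\beta=O(kL).$$

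*Step 4: a weighted bound.* Divide $\mathcal A$ into groups on which $a<u(\lambda)\le2a$. Since $\vartheta/2<u(\lambda)\le18L$, we need only $O(L)$ groups.

Let $w$ be the sum of the $G_\lambda$ in one group. By (9), $w\le2\beta u/a$ on the disks of that group. Elsewhere in $D$, the function $w$ is harmonic, is bounded at infinity, and vanishes on $\partial D$. The inequality therefore holds throughout $D$. The group thus contributes at most $4\beta u(0)$ to the following sum:

$$\sum_{\lambda\in\mathcal A}u(\lambda)G_\lambda(0)=O(kL^2)\,u(0).\tag{11}$$

*Step 5: choosing a class.* On $D$ define the subharmonic functions

$$v_c=u-\vartheta-\frac2L\sum_{\lambda\in S_c\cap\mathcal A}u(\lambda)G_\lambda.$$

They tend to $-\vartheta$ on $\partial D$. Hence $v_c^+=\max(v_c,0)$, extended by zero, is subharmonic on $\mathbb C$. It vanishes on $\Sigma_k(2\eta)$ by Step 1.

By (9) and (10), $v_c^+$ vanishes on $\mathbb D(\lambda,\eta)$ for $\lambda\in S_c\cap\mathcal A$. It also vanishes on the disks about the other members of $S_c$, because there $u\le\vartheta/2+2\vartheta^4\le\vartheta$. Now (3) gives $\gamma(\Theta_c)\ge v_c(0)$.

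The classes are disjoint, so by (11) the average of $v_c(0)$ over $c$ is at least $(1-C_0kL/K)u(0)-\vartheta$. □

*Proof of Theorem 4.1.* There is nothing to prove if $K\le C_0kL$. Otherwise, apply Proposition 4.3 to the set supplied by Lemma 4.2, and take the supremum over $E$. In case (a), use $U=Z=0$. □

The proposition does not require Fekete classes. If $A$ is normal and $K\ge2C_0kL$, then any splitting of its eigenvalues into $K$ nonempty classes gives

$$\gamma_k(A,\delta)\le2\max_c\gamma(S_c^\eta)+2\vartheta.\tag{12}$$

**4.2. Corrections that vary from step to step.** A method that alternates projections and Richardson phases, as in [16], need not be a polynomial iteration for one modified matrix. If its subspace and parameters are frozen, however, its residuals have the form $T_jb$, where

$$T_0=I,\qquad T_j=(I-\omega_jA)T_{j-1}+WN_j,\qquad j=1,\dots,d.$$

Here $W$ has $k$ columns and $\|W\|\le1$. We allow arbitrary matrices $N_j$ and do not charge for storing them. Put $p(z)=\prod_j(1-\omega_jz)$.

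**THEOREM 4.4.** *Suppose that $\|T_d\|\le1/4$ and that $d$, $|\omega_j|$, $|\omega_j|^{-1}$, $\|T_j\|$, and $\|N_j\|$ are all at most $1/\delta$. Suppose also that each product $\pi$ of an initial or a final segment of the factors of $p$ satisfies*

$$|\pi(z)|\le\delta^{-1}\max(1,|p(z)|),\qquad z\in\mathbb C.\tag{13}$$

*If the construction of §3 is successful and $K\ge4C_0kL$, then $d\gamma_*\ge1/4$.*

Condition (13) limits the growth of partial products, which is the purpose of the Leja ordering in [14] and [16]. Here it is a hypothesis.

*Proof.* Let $\psi_j(z)=\prod_{i>j}(1-\omega_iz)$. Summing the differences $\psi_jT_j-\psi_{j-1}T_{j-1}$ gives

$$T_d-p(z)I=(z-A)\sum_{j=1}^d\omega_j\psi_j(z)T_{j-1}+W\sum_{j=1}^d\psi_j(z)N_j.$$

The set $\Omega_0=\{|p|\le1/2\}$ lies in $\mathbb D(0,2/\delta)$. Outside it, $\|(T_d-p(z)I)^{-1}\|\le2/|p(z)|$ and $|\psi_j/p|\le2/\delta$. For $j\ge1$ the function $z\psi_j/p$ is holomorphic at infinity, so the maximum principle bounds it by $4/\delta^2$ outside $\Omega_0$.

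Multiplying the identity on the right by $(T_d-p(z)I)^{-1}$ therefore yields (7), with the bound $11\delta^{-5}\le1/\vartheta$. Thus the closed $\delta^5$-neighborhood $\Omega$ of $\Omega_0$ is attainable.

By (13) and the product rule, $|p'|\le\delta^{-4}$ wherever $|p|\le1$. Hence $|p|\le1/2+\delta\le0.55$ on $\Omega$, and (3) gives $\gamma(\Omega)\ge1/(2d)$. Proposition 4.3 now gives

$$\gamma_*\ge\frac3{8d}-\vartheta\ge\frac1{4d}.\qquad\square$$

**4.3. Hermitian matrices.** Interlacing limits Hermitian modifications of a Hermitian matrix. It does not apply to the general modifications allowed here. Nevertheless, these cannot do much better than deflation, whether or not the matrix is definite.

**THEOREM 4.5.** *There is an absolute constant $C$ with the following property. Let $A$ be Hermitian and $CkL^4<n$. Then at most $CkL^4$ eigenvalues can be moved onto one of the others so that the resulting Hermitian matrix $\widetilde A$ satisfies*

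$$\gamma\bigl(\Lambda_{\eta^3}(\widetilde A)\bigr)\ge\tfrac14\gamma_k(A,\delta)-\delta.$$

*Proof.* Take $K=\lceil2C_0kL\rceil$. Order the eigenvalues and classify them by their index modulo $K$. By (12), one class $S$ has the following property: for

$$\Gamma=\bigcup_{\lambda\in S}[\lambda-\eta,\lambda+\eta],\qquad u=g_\Gamma,$$

we have $u(0)\ge\frac12\gamma_k(A,\delta)-\vartheta$. We may assume $u(0)>0$. Each *gap*, meaning a component of $\mathbb R\setminus\Gamma$, contains fewer than $K$ eigenvalues. We show that all but $O(L^3)$ gaps can be filled at the cost of a factor two in the rate.

Consider the scales $r=1,\frac12,\dots,2^{1-J}$, where $J=O(L)$ is least with $2^{1-J}\le\eta$. Put $h_r=u(ir)/(8J)$. Call a gap *low* if it is bounded, misses $(-\eta,\eta)$, and satisfies $u(x)\le h_r$ at each of its points with $r\le|x|\le2r$, for every scale $r$. Let $\Gamma'$ be the union of $\Gamma$ and the low gaps.

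We first estimate $\gamma(\Gamma')$, adapting an idea of Benedicks [2]. Let $w_r$ be the harmonic measure of the circle $|z|=r$ in $\{|z|<r\}\setminus\Gamma$, extended by one for $|z|\ge r$. It is superharmonic off $\Gamma$.

On that circle, Harnack's inequality in a half-plane gives $u(x+iy)\ge|y|u(ir)/(2r)$. Hence the bounded harmonic function

$$w_r+\frac{y^2-x^2}{r^2}-\frac{4u}{u(ir)}$$

has nonpositive boundary values on the circle and on $\Gamma$, apart from the two possible discontinuities at $\pm r$. It follows that $w_r(0)\le4u(0)/u(ir)$.

The positive part of $u-\sum_rh_rw_r$, set to zero on $\Gamma$, is subharmonic on $\mathbb C$ and vanishes on $\Gamma'$. By (3),

$$\gamma(\Gamma')\ge u(0)/2.$$

Next we count the other gaps. Two are unbounded, and at most one meets $(-\eta,\eta)$. Write $u(z)=\int\log|z-t|\,d\nu(t)+\text{const}$, where $\nu$ is the equilibrium measure of $\Gamma$. Since

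$$u(ir)-u(0)=\tfrac12\int\log(1+r^2/t^2)\,d\nu(t),$$

we have $\nu([-2r,2r])\le9u(ir)$.

Suppose that $x_1<x_2$ lie in $[r,2r]$, belong to different gaps, and satisfy $u(x_1),u(x_2)>h_r$. Put $I=[x_1,x_2]$ and $u_I(x)=\int_I\log|x-t|\,d\nu(t)$. Then $u_I\le0$ on $I$, and $u-u_I$ is concave on $I$. Thus $u-u_I\ge h_r$ throughout $I$.

The interval $I$ contains an interval of $\Gamma$ of length $2\eta$. There $u=0$, so $u_I\le-h_r$. On the other hand, the mean of $u_I$ over that interval is at least $\nu(I)\log(\eta/e)$. Therefore

$$\nu(I)\ge h_r/\log(e/\eta).$$

Consequently at most $1+72J\log(e/\eta)$ gaps contain a point of $[r,2r]$ with $u>h_r$. The same holds for $[-2r,-r]$. Summing over the scales shows that $O(L^3)$ gaps are not low.

Move the $O(KL^3)$ eigenvalues in these gaps onto a member of $S$. The new spectrum lies in $\Gamma'$. Every point of $\Gamma'$ lies in a subinterval of length $2\eta$. Comparison with the Green function of that interval gives $g_{\Gamma'}\le2\eta$ within distance $\eta^3$ of $\Gamma'$. A final use of (3) yields

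$$\gamma\bigl(\Lambda_{\eta^3}(\widetilde A)\bigr)\ge u(0)/2-2\eta\ge\tfrac14\gamma_k(A,\delta)-\delta.\qquad\square$$

## 5. Examples.

Two normal matrices show how strongly the value of stored vectors depends on the shape of the spectrum. Both examples are analytic.

**A spectrum on a closed curve.** Let $A$ be the cyclic shift. Let $n$ and $k$ be powers of two with $8\le k\le n/2$, and allow perturbations of norm $\delta_0=\pi/n$.

After deflation of any $k$ eigenvalues, the $\delta_0$-pseudospectrum contains a subset of the unit circle of length $2\pi(1-k/n)$. A compact subset of this circle of length $\ell$ has capacity at least $\sin(\ell/4)$ [15, §5.3], and its rate is minus the logarithm of its capacity. Deflation therefore gives a rate of at most

$$-\log\cos\frac{\pi k}{2n}=O\bigl((k/n)^2\bigr).$$

Now cut the cycle into $k$ cycles of length $m=n/k$. This modification has rank at most $k$ and norm at most two, and it thins the spectrum to the $m$th roots of unity. On the new pseudospectrum, $|1-z^m|\le e^{\pi/k}-1<1/2$. The rate is therefore at least $(k/n)\log2$.

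For an upper bound take $\delta=1/(10n)$. Let $K$ be the least power of two that is at least $2C_0kL$, and suppose that $K\le n$. Use in (12) the classes defined by $z^{n/K}=a$, where $a^K=1$. The Green function of their $\eta$-neighborhood is at most $(K/n)\log(2|z^{n/K}-a|/\eta)$ outside the disks. Hence

$$\frac kn\log2\le\gamma_k(A,\pi/n)=O\Bigl(\frac{k\log^2n}{n}\Bigr).$$

With $k$ near $\sqrt n$, deflation needs order $n$ products to halve the residual, whereas thinning needs order $\sqrt n$.

**A spectrum filling a region about the origin.** Let $n=N^2$, where $N$ is a power of two. Let $A$ be normal, with eigenvalues at the centers of the $N\times N$ grid of cells in the square $[-\frac12,\frac12]^2$. We claim that, for an absolute constant $c_1>0$,

$$k\le c_1n/L^5\quad\Longrightarrow\quad\gamma_k(A,\delta)\le\delta.\tag{14}$$

Let $q$ be the least power of two with $K=q^2\ge2C_0kL$. Split the spectrum into $K$ subgrids of spacing $s=q/N$. Let $g$ be the Green function of the $\eta$-neighborhood of one subgrid, and put $\mu(t)=\max_{|z|\le t}g(z)$.

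Each $z$ with $|z|\le1/2$ lies within $2s$ of a subgrid point $\lambda$. The maximum principle on the annulus $\eta<|\zeta-\lambda|<4s$ gives

$$\mu(t)\le\Bigl(1-\frac{\log2}{\log(4s/\eta)}\Bigr)\mu(t+6s),\qquad t\le\tfrac12.$$

Since $\mu(7)=O(L)$, iteration gives $g(0)\le O(L)\exp(-1/(540sL))$. As $s^2=O(kL/n)$, (14) follows from (12).

Theorem 3.2 still produces a well-conditioned modification with at most $n/K$ distinct eigenvalues. The resulting early termination in exact arithmetic thus does not translate into a fast robust Richardson iteration.

## 6. Conclusions.

For robust Richardson iteration, and within the losses displayed in (2), storing $k$ vectors is equivalent to keeping one eigenvalue in $k$. For highly nonnormal matrices, the eigenvalues must be taken after a random low-rank modification, and the set where $z-A$ has more than $k$ very small singular values must be retained. On the real line, deflation achieves nearly the same effect. On a closed curve it can fall short quadratically, and on a planar region about the origin neither approach helps until the rank is within logarithmic factors of $n$.

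We have not shown that the logarithmic loss in rank is necessary, nor treated iterations that adapt to each right-hand side. The main practical question is whether a thinning preconditioner can be assembled from a few seed solutions, without computing eigenvectors.

## Appendix.

**Proof of Lemma 3.3.** Put $a=4n$ and $\ell=k+1\le n$. By Markov's inequality for the squared Frobenius norms, the event $\mathcal E=\{\|U\|,\|Z\|\le1\}$ has probability at least $7/8$.

Fix $z\in\mathcal O$. Let $Y$ contain the last $k$ left singular vectors of $z-A$. Inverting the other singular values gives a matrix $H$ with

$$(z-A)H=I-YY^*,\qquad\|H\|\le1/\eta.$$

The matrix $Y^*U$ is Gaussian of size $k\times(k+1)$. Put $h=\|(Y^*U)^\dagger\|$. The mean of the inverse complex Wishart matrix gives $\mathbb Eh^2\le ka^2$. Define

$$N_2=(Y^*U)^\dagger Y^*,\qquad N_1=H(I-UN_2).$$

Since $Y^*(I-UN_2)=0$, we have $(z-A)N_1+UN_2=I$. Therefore $R(z)=N_1+R(z)U(N_2+Z^*N_1)$, and on $\mathcal E$,

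$$\|R(z)\|\le\frac{2(1+h)}\eta\bigl(1+\|R(z)U\|\bigr).\tag{15}$$

Let $u_j$ and $\zeta_j$ be the columns of $U$ and $Z$. Since $z-A$ has nullity at most $k$, the matrix $z-A-\sum_{i\ne j}u_i\zeta_i^*$ is almost surely invertible. Let $w$ be its inverse applied to $u_j$. The Sherman–Morrison formula gives

$$R(z)u_j=\frac{w}{1-\zeta_j^*w}.$$

Conditionally on everything except $\zeta_j$, the variable $a\zeta_j^*w/\|w\|$ is standard complex Gaussian, with density at most $1/\pi$. Hence $\mathbb P(\|R(z)u_j\|>t\mid U)\le a^2/t^2$. A union bound gives

$$\mathbb P\bigl(1+\|R(z)U\|>t\mid U\bigr)\le4\ell^2a^2/t^2,\qquad t>0.$$

Together with (15), this yields

$$\mathbb P\bigl(\mathcal E,\ \|R(z)\|>t\bigr)\le\frac{16\ell^2a^2\,\mathbb E(1+h)^2}{\eta^2t^2}\le\frac{\eta^{-4}}{t^2}.$$

The area of $\mathcal O$ is at most $9\pi$. Integration over $t$ and $z$ gives

$$\mathbb E\Bigl[1_{\mathcal E}\int_{\mathcal O}\|R\|\Bigr]\le18\pi\eta^{-2}.$$

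Following [1], put

$$\alpha=\liminf_{t\to\infty}t^2\operatorname{area}\{z\in\mathcal O:\|R(z)\|>t\}.$$

Fatou's lemma gives $\mathbb E[1_{\mathcal E}\alpha]\le9\pi\eta^{-4}$. A pole of $R$ of order at least two in $\mathcal O$ makes $\alpha$ infinite. If all poles there are simple, then $\alpha\ge\pi\sum\|P_\lambda\|^2$, summed over the distinct eigenvalues in $\mathcal O$.

Each of the two random variables exceeds eight times its mean bound with probability at most $1/8$. Thus, with probability at least $5/8$, the event $\mathcal E$ holds, the integral is at most $144\pi\eta^{-2}$, all these poles are simple, and $\|P_\lambda\|\le9\eta^{-2}$. Both bounds are at most $\eta^{-3}$. □

**Proof of Corollary 3.5.** We use Lemma 3.1 to extract an approximate root of a polynomial of high degree. General approximation results of this kind go back to Yulmukhametov [19].

Let $\epsilon$ be the power of $\delta$ in Theorem 3.4. Put $\widetilde A=A+E$ and $\Lambda=\Lambda_\epsilon(\widetilde A)\subset\mathbb D(0,3)$. Then $\gamma(\Lambda)\ge\gamma_*$, and we may assume that $\gamma_*>0$.

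The monic Fekete polynomials $f_N$ of $\Lambda$ have distinct zeros in $\Lambda$ and satisfy [15, §5.5]

$$\Bigl(\max_\Lambda|f_N|\big/|f_N(0)|\Bigr)^{1/N}\longrightarrow e^{-\gamma(\Lambda)}.$$

Take $N=qd$ and split the zeros into $q$ Fekete classes, with monic polynomials $\chi_1,\dots,\chi_q$. Number them so that $|\chi_1(0)|\ge|f_N(0)|^{1/q}$.

Let $z\in\Lambda_{\epsilon/2}(\widetilde A)$. Then $\mathbb D(z,\epsilon/2)\subset\Lambda$. For any point $x$, the mean of $1/|\zeta-x|$ over this disk is at most $4/\epsilon$. The submean inequality, (5), and concavity of the logarithm give, for each $j$,

$$\log|\chi_1(z)|\le\operatorname*{mean}_{\mathbb D(z,\epsilon/2)}\log|\chi_j|+\log(1+24d^2/\epsilon).$$

Average over $j$ and take $q$ large. The polynomial $p=\chi_1/\chi_1(0)$ then satisfies

$$|p|\le2(1+24d^2/\epsilon)e^{-d\gamma_*}\quad\text{on }\Lambda_{\epsilon/2}(\widetilde A).$$

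Finally, take the closed squares of a grid of spacing $\epsilon/8$ that meet $\Lambda_{\epsilon/4}(\widetilde A)$. Their union lies in $\Lambda_{\epsilon/2}(\widetilde A)$. Its boundary has length $O(1/\epsilon)$ and misses $\Lambda_{\epsilon/4}(\widetilde A)$.

If $\|\Delta\|\le\epsilon/8$, this boundary encloses the spectrum of $\widetilde A+\Delta$, and the resolvent has norm at most $8/\epsilon$ on it. Cauchy's formula gives $\|p(\widetilde A+\Delta)\|=O(\epsilon^{-3}d^2e^{-d\gamma_*})$. □
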